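# Curvature Splitting for Decentralized Optimization over the Stiefel Manifold with Non-Lipschitz Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu gave an $O(\epsilon^{-4})$ iteration bound for decentralized optimization over the Stiefel manifold with private, convex, Lipschitz regularizers. We remove the Lipschitz assumption and lower the exponent. For arbitrary closed convex regularizers, including private constraints, our algorithm finds an $\epsilon$-stationary point from a feasible start with $O(\epsilon^{-2})$ gradient evaluations and $O(\epsilon^{-3})$ proximal evaluations and communication rounds. No constraint qualification is needed. If one holds, as it does for Lipschitz regularizers, the latter bound becomes $O(\epsilon^{-5/2})$. With a separate distance tolerance $\delta\le\epsilon$, the worst-case number of rounds is $\Theta((\epsilon\delta)^{-3/2})$. The lower bound covers randomized algorithms, and holds even when the manifold is the only source of non-convexity.

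## I. INTRODUCTION

Consider $d$ agents on the nodes of a connected undirected graph, who wish to solve

$$
\min_{X\in\mathcal S_{n,p}}\ \Phi(X):=\sum_{i=1}^d\big(f_i(X)+g_i(X)\big),\qquad \mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\}. \tag{1}
$$

Only agent $i$ can evaluate the gradient of $f_i$ and the proximal operator of $g_i$, and messages travel only along edges. Our standing hypotheses are the following.

**Assumption 1.** For every $i\in[d]$:

1. $f_i:\mathbb R^{n\times p}\to\mathbb R$ is differentiable, and $\nabla f_i$ is $L_{f_i}$-Lipschitz on $\mathcal S_{n,p}$.
2. $g_i:\mathbb R^{n\times p}\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous.
3. $g_i$ is finite at a common initial point $X^{(0)}\in\mathcal S_{n,p}$.

Let $L_g>0$ be a common Lipschitz constant of the $g_i$, with $L_g=\infty$ if there is none. Wang and Liu [1] treat the case $L_g<\infty$, where item 3 is automatic.

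Allowing $L_g=\infty$ admits private convex constraints, barriers and entropies. Bounds that are uniform in $L_g$ also matter for sparse PCA, since the $\ell_1$ norm has Lipschitz constant $\sqrt{np}$.

The obstacle is curvature. Smoothing an indicator function to accuracy $\epsilon$ produces gradients of order $\epsilon^{-1}$ and a smoothness constant of order $\epsilon^{-2}$. On a curved manifold, the normal part of such a gradient creates a weak convexity constant of order $\epsilon^{-1}$. The usual accelerated estimate, which is $\epsilon^{-2}$ times the geometric mean of the two constants, then gives only $\epsilon^{-7/2}$.

### A. Related Works

The closest work is THANOS [1], which applies gradient tracking to Moreau envelopes and has a stated complexity of $O(\epsilon^{-4})$. The decentralized subgradient method of [2] has the same order up to logarithms. DR-ProxGT [3] needs $O(\epsilon^{-2})$ iterations, but its regularizer is Lipschitz and known to all agents, and each iteration solves a tangent-space proximal problem exactly. A loopless proximal method is studied in [4].

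In the centralized Lipschitz setting, smoothing gives $O(\epsilon^{-3})$ [5], [6]. The ADMM of [7] reaches $O(\epsilon^{-2})$ under an extra condition, which fails for the $\ell_1$ norm when $p\ge2$. For smooth non-convex constraints with a feasible start and no constraint qualification, [8] obtains $\tilde O(\epsilon^{-4})$ for a related KKT criterion.

The exponents $3$ and $5/2$ have Euclidean precedents. For linear constraints, [9] obtains $O(\epsilon^{-2}\delta^{-1})$, where $\delta$ is the feasibility tolerance. The order $\epsilon^{-5/2}$ is known for non-convex–concave minimax problems [10], with a lower bound in [11]. None of these three works has a curved constraint.

### B. Contributions

The table summarizes our upper bounds for the stationarity notion of [1]. Each entry is an order in $\epsilon$.

| Regularizers | Gradients | Proximal calls | Rounds |
|---|---|---|---|
| Private, Lipschitz ([1]) | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
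| Private, closed convex (Theorem 5) | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Private, Lipschitz or qualified (Corollary 6) | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-5/2}$ |
| Public, closed convex (Theorem 5) | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |

The new device is a spectral splitting of the curvature term. Only its convex part enters the local model, and only the matching component of the last step enters the output. The remaining component is absorbed by the distance tolerance. Tangent-space models come from ManPG [12], and discarding a concave term is the principle of DC programming [13].

Theorem 8 shows that the resulting order $(\epsilon\delta)^{-3/2}$ is optimal for $\delta\le\epsilon$. It exceeds the Euclidean order of [9] by the factor $\sqrt{\epsilon/\delta}$, so curvature changes the complexity when $\delta\ll\epsilon$.

### C. Notations

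We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and set $\operatorname{sym}(B)=(B+B^\top)/2$ and $t_+=\max\{t,0\}$. The indicator $\iota\{\cdot\}$ equals $0$ if its argument is true and $+\infty$ otherwise. We put $f=\sum_i f_i$ and fix a constant

$$
\rho\ \ge\ \sum_i L_{f_i}+\max_{X\in\mathcal S_{n,p}}\|\nabla f(X)\|.
$$

## II. PRELIMINARIES

### A. Stationarity Condition

Let $\operatorname{proj}_X(Y)=Y-X\operatorname{sym}(X^\top Y)$. For $X\in\mathcal S_{n,p}$, this is the orthogonal projection onto the tangent space $\mathcal T_X$, and it annihilates $XS$ for every symmetric $S$.

**Definition 1.** A point $X\in\mathbb R^{n\times p}$ is *$(\epsilon,\delta)$-stationary* if there are $Y_1,\dots,Y_d$ with

$$
\operatorname{dist}\Big(0,\operatorname{proj}_X\Big(\nabla f(X)+\sum_i\partial g_i(Y_i)\Big)\Big)\le\epsilon,\qquad \max_i\|X-Y_i\|\le\delta,\qquad \|X^\top X-I_p\|\le\delta .
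$$

It is *$\epsilon$-stationary* if this holds with $\delta=\epsilon$, and *stationary* if it holds with $\delta=\epsilon=0$.

The case $\delta=\epsilon$ is exactly Definition 3 of [1]. From now on $\epsilon,\delta\in(0,1]$, and $\Delta>0$ is a known bound on the initial gap:

$$
\Phi(X^{(0)})-f(X)-\sum_i g_i(Y_i)\le\Delta\quad\text{whenever } X\in\mathcal S_{n,p},\ \max_i\|X-Y_i\|\le\delta. \tag{2}
$$

Each $g_i$ has an affine minorant, so a finite $\Delta$ exists. A value that works for $\delta=1$ works for every $\delta\le1$.

### B. Communication Model

In one round, each agent may send one $n\times p$ matrix to each neighbor. Let $D$ be the diameter of the graph. Fix a breadth-first spanning tree in advance; its diameter is at most $2D$.

To add up local matrices, each agent repeatedly sends to each tree neighbor its own matrix plus the latest messages from its other tree neighbors. After $2D$ rounds every agent can form the exact total. We call this a *network sum*.

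For comparison with [1], a mixing matrix $W$ with $\lambda=\|W-\mathbf 1\mathbf 1^\top/d\|_2<1$ gives $D=O(\log(2d)/\sqrt{1-\lambda})$, by the Chebyshev argument of [14].

## III. SMOOTHING TECHNIQUE

### A. Moreau Envelope

For $\sigma>0$, let $\operatorname{env}_{\sigma,g}(X)$ and $\operatorname{prox}_{\sigma,g}(X)$ be the minimum and the minimizer of $g(Y)+\|Y-X\|^2/(2\sigma)$. We use the following standard facts for proper closed convex $g$ [15].

- The envelope is convex and does not exceed $g$.
- Its gradient is $(X-\operatorname{prox}_{\sigma,g}(X))/\sigma$, which is $1/\sigma$-Lipschitz.
- If $g$ is $L_g$-Lipschitz, this gradient has norm at most $L_g$.

### B. Smoothed Problem

Set

$$
M=\min\Big\{L_g,\frac{4\Delta}{\delta}\Big\},\qquad \sigma=\frac{\delta}{2M},\qquad h=\sum_i\operatorname{env}_{\sigma,g_i},\qquad \Phi_\sigma=f+h .
$$

Then $h$ is convex and $\nabla h$ is Lipschitz with constant $L:=2dM/\delta$. Evaluating $\nabla h$ takes one proximal call per agent and one network sum.

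Call $X\in\mathcal S_{n,p}$ *admissible* if $\Phi_\sigma(X)\le\Phi(X^{(0)})$ and $\|X-\operatorname{prox}_{\sigma,g_i}(X)\|\le\delta$ for all $i$.

**Lemma 1.** The point $X^{(0)}$ is admissible. Every admissible $X$ satisfies

$$
\Phi_\sigma(X)\ge\Phi(X^{(0)})-\Delta,\qquad \max_i\|X-\operatorname{prox}_{\sigma,g_i}(X)\|\le\delta/2,\qquad \|\nabla h(X)\|\le dM .
$$

*Proof.* Let $X$ be admissible and $Y_i=\operatorname{prox}_{\sigma,g_i}(X)$. By (2),

$$
\Phi(X^{(0)})\ \ge\ \Phi_\sigma(X)\ \ge\ \Phi(X^{(0)})-\Delta+\frac1{2\sigma}\sum_i\|X-Y_i\|^2 .
$$

This gives the first bound. If $M=4\Delta/\delta$, it also gives $\|X-Y_i\|^2\le2\sigma\Delta=\delta^2/4$. If $M=L_g$, then $\|X-Y_i\|\le\sigma L_g=\delta/2$ at every $X$. In both cases $\|\nabla h(X)\|\le d\delta/(2\sigma)=dM$.

Clearly $\Phi_\sigma(X^{(0)})\le\Phi(X^{(0)})$, so it remains to check the distance condition at $X^{(0)}$ when $M=4\Delta/\delta$. The tuple of proximal points minimizes the convex function

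$$
(Y_1,\dots,Y_d)\mapsto f(X^{(0)})+\sum_i\Big(g_i(Y_i)+\frac1{2\sigma}\|Y_i-X^{(0)}\|^2\Big).
$$

This function is therefore at most $\Phi(X^{(0)})$ on the segment from $(X^{(0)},\dots,X^{(0)})$ to that tuple. If the condition failed, some point of the segment would have $\max_i\|Y_i-X^{(0)}\|=\delta$. Then (2) would give $\Delta\ge\delta^2/(2\sigma)=4\Delta$, a contradiction. ∎

We move on the manifold with the polar retraction $\mathcal R_X(V)=(X+V)(I_p+V^\top V)^{-1/2}$.

**Lemma 2.** Let $X\in\mathcal S_{n,p}$, $V\in\mathcal T_X$ with $\|V\|\le1$, and $E=\mathcal R_X(V)-X-V$. Then

$$
\|\mathcal R_X(V)-X\|\le\|V\|,\qquad \|E\|\le\tfrac12\|V\|^2,\qquad \|E+\tfrac12XV^\top V\|\le\|V\|^3,
$$

$$
f(\mathcal R_X(V))\le f(X)+\langle\nabla f(X),V\rangle+\tfrac\rho2\|V\|^2 .
$$

*Proof.* Put $B=V^\top V$ and $R=\mathcal R_X(V)$. Since $(X+V)^\top(X+V)=I_p+B\succeq I_p$, the matrix $R$ is the projection of $X+V$ onto the convex set $\{Y:\|Y\|_2\le1\}$. Hence $\mathcal R_X$ is $1$-Lipschitz on $\mathcal T_X$, which gives the first bound. Next,

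$$
E=R\big(I_p-(I_p+B)^{1/2}\big),\qquad E+\tfrac12XB=R\big(I_p+\tfrac12B-(I_p+B)^{1/2}\big)+\tfrac12(X-R)B .
$$

The second and third bounds follow from $0\le1+b/2-\sqrt{1+b}\le b^2/8$ for $b\ge0$.

Finally, integrate $\nabla f$ along the curve $t\mapsto\mathcal R_X(tV)$, which lies in $\mathcal S_{n,p}$ and has speed at most $\|V\|$. This yields $f(R)\le f(X)+\langle\nabla f(X),V+E\rangle+\frac12\sum_iL_{f_i}\|V\|^2$, and the last bound follows. ∎

### C. Algorithm Development

Fix an iterate $X\in\mathcal S_{n,p}$ and define

$$
S=\operatorname{sym}(X^\top\nabla h(X)),\qquad \mathcal AV=-\operatorname{proj}_X(VS)\quad(V\in\mathcal T_X).
$$

The operator $\mathcal A$ is self-adjoint on $\mathcal T_X$, has norm at most $\|\nabla h(X)\|$, and satisfies

$$
\tfrac12\langle V,\mathcal AV\rangle=\big\langle\nabla h(X),-\tfrac12XV^\top V\big\rangle. \tag{3}
$$

By Lemma 2, it thus measures the effect of the retraction on $h$. Let $\Pi$ be the orthogonal projector onto the sum of the positive eigenspaces of $\mathcal A$. Then $\mathcal A\Pi\succeq0$ and $\mathcal A\Pi\succeq\mathcal A$.

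Applying $\Pi$ needs only a $p\times p$ eigendecomposition $S=C\operatorname{diag}(\theta)C^\top$. Write $VC=XC\Omega+H$ with $\Omega$ skew-symmetric and $X^\top H=0$. Then $\mathcal A$ multiplies $\Omega(a,b)$ by $-(\theta_a+\theta_b)/2$ and column $a$ of $H$ by $-\theta_a$. The projector $\Pi$ keeps the components whose factor is positive.

For a weight $\ell>0$ and a radius $s>0$, the local model is the convex problem

$$
\min_{V\in\mathcal T_X,\ \|V\|\le s}\ \phi(V):=\langle\nabla f(X),V\rangle+h(X+V)+\tfrac12\langle V,\mathcal A\Pi V\rangle+\tfrac\ell2\|V\|^2. \tag{4}
$$

Progress is measured, without function values, by the Euclidean norm of the pair

$$
P(V)=\Big(\sqrt\ell\,V,\ \big(\nabla h(X+V)-\nabla h(X)\big)/\sqrt L\Big).
$$

We name the method CUSP, for *curvature splitting*. All agents run the same steps on the results of network sums, so their iterates coincide.

**Algorithm 1 (CUSP).** Input: $X^{(0)}$ and parameters $\sigma,\ell,s,\chi$. Set $X=X^{(0)}$.

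1. Compute $\nabla f(X)$ and $\nabla h(X)$, and form $\mathcal A$ and $\Pi$.
2. Run $\lceil16\sqrt\chi\,\rceil$ steps of FISTA on (4) from $0$ with stepsize $1/(\ell\chi)$, obtaining $V$.
3. If $\|P(V)\|^2\ge\ell s^2/4$, replace $X$ by $\mathcal R_X(V)$ and return to step 1.
4. Otherwise repeat step 2 with $\lceil16\chi\rceil$ steps, obtaining $\hat V$. Output

$$
\hat X=\mathcal R_X(\Pi\hat V),\qquad Y_i=\operatorname{prox}_{\sigma,g_i}(X+\hat V),\qquad \Lambda_i=(X+\hat V-Y_i)/\sigma .
$$

Note that the subgradients $\Lambda_i\in\partial g_i(Y_i)$ use the whole step $\hat V$, whereas $\hat X$ uses only $\Pi\hat V$.

## IV. CONVERGENCE ANALYSIS

The parameters are chosen as follows.

**Condition 1.** With $M$ and $\sigma$ as in Section III-B,

$$
\ell=1+\rho+dM\delta+\frac\epsilon\delta,\qquad s=\frac{\epsilon}{16\ell},\qquad \chi=1+\frac{3dM}{\ell\delta}.
$$

The weight $\ell$ contains $dM\delta\le4d\Delta$ in place of the curvature bound $dM$. Condition 1 implies

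$$
s\le\frac{\min\{\epsilon,\delta\}}{16},\qquad \rho+2dMs\le\ell,\qquad Ls^2\le\frac{\ell}{128}. \tag{5}
$$

Let $X$ be admissible and let $V^*$ solve (4). By Lemma 1, the gradient of $\phi$ on $\mathcal T_X$ is Lipschitz with constant $L+dM+\ell\le\ell\chi$. By [16, Theorem 4.4], $J$ steps of FISTA from $0$ give a feasible point with objective error at most $2\ell\chi\|V^*\|^2/(J+1)^2$. Therefore

$$
\phi(V)-\phi(V^*)\le\frac{\ell s^2}{128},\qquad \phi(\hat V)-\phi(V^*)\le\frac{\ell s^2}{128\chi}. \tag{6}
$$

A convex function with $L$-Lipschitz gradient satisfies [17, Theorem 2.1.5]

$$
h(Y')\ge h(Y)+\langle\nabla h(Y),Y'-Y\rangle+\frac1{2L}\|\nabla h(Y')-\nabla h(Y)\|^2 .
$$

Combining this with $\mathcal A\Pi\succeq0$ and the optimality of $V^*$, we obtain, for every feasible $V'$,

$$
\|P(V')-P(V^*)\|^2\le2\big(\phi(V')-\phi(V^*)\big). \tag{7}
$$

**Proposition 3.** Suppose that $X$ is admissible and the test in step 3 succeeds. Then $X^+=\mathcal R_X(V)$ is admissible and $\Phi_\sigma(X^+)\le\Phi_\sigma(X)-\epsilon^2/(2^{14}\ell)$.

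*Proof.* Let $q=\|P(V)\|$, so that $\ell s^2\le4q^2$. Since $P(0)=0$, inequalities (7) and (6) give

$$
q^2\le4\big(\phi(0)-\phi(V^*)\big)+4\big(\phi(V)-\phi(V^*)\big)\le4\big(\phi(0)-\phi(V)\big)+\frac{\ell s^2}{16}.
$$

Hence $\phi(0)-\phi(V)\ge3q^2/16$.

Let $E=X^+-X-V$. We have $\|\nabla h(X+V)-\nabla h(X)\|\le\sqrt L\,q$. By Lemma 2 and (3),

$$
\begin{aligned}
h(X^+)&\le h(X+V)+\langle\nabla h(X+V),E\rangle+\tfrac L2\|E\|^2\\
&\le h(X+V)+\tfrac12\langle V,\mathcal AV\rangle+dM\|V\|^3+\tfrac12\sqrt L\,qs^2+\tfrac18Ls^4 .
\end{aligned}
$$

Add the bound on $f(X^+)$ from Lemma 2, and use $\mathcal A\preceq\mathcal A\Pi$ and $\rho+2dMs\le\ell$:

$$
\Phi_\sigma(X^+)-\Phi_\sigma(X)\le\phi(V)-\phi(0)+\tfrac12\sqrt L\,qs^2+\tfrac18Ls^4 .
$$

By (5), $Ls^4\le\ell s^2/128\le q^2/32$, so the last two terms total at most $q^2/8$. The decrease is thus at least $q^2/16\ge\ell s^2/64=\epsilon^2/(2^{14}\ell)$.

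The map $Y\mapsto Y-\operatorname{prox}_{\sigma,g_i}(Y)$ is $1$-Lipschitz. Lemmas 1 and 2 then give $\|X^+-\operatorname{prox}_{\sigma,g_i}(X^+)\|\le\delta/2+s\le\delta$, so $X^+$ is admissible. ∎

**Proposition 4.** Suppose that $X$ is admissible and the test in step 3 fails. Then $\hat X\in\mathcal S_{n,p}$, and

$$
\Big\|\operatorname{proj}_{\hat X}\Big(\nabla f(\hat X)+\sum_i\Lambda_i\Big)\Big\|\le\epsilon,\qquad \max_i\|\hat X-Y_i\|\le\delta .
$$

*Proof.* By (6) and (7), both $P(V)$ and $P(\hat V)$ lie within $\sqrt\ell\,s/8$ of $P(V^*)$. Since $\|P(V)\|<\sqrt\ell\,s/2$, we get $\|V^*\|<s$ and $\|P(\hat V)\|\le\sqrt\ell\,s$. Thus $V^*$ minimizes $\phi$ on all of $\mathcal T_X$, and the gradient $\Gamma\in\mathcal T_X$ of $\phi$ at $\hat V$ satisfies

$$
\|\Gamma\|^2\le2\ell\chi\big(\phi(\hat V)-\phi(V^*)\big)\le\ell^2s^2 .
$$

Put $Z=\Pi\hat V$ and $\Lambda=\sum_i\Lambda_i=\nabla h(X+\hat V)$. By the definition of $\mathcal A$,

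$$
\Gamma=\operatorname{proj}_X\big(\nabla f(X)+\Lambda-ZS\big)+\ell\hat V .
$$

With $S'=\operatorname{sym}\big(X^\top(\nabla f(X)+\Lambda-ZS)\big)$, this reads

$$
\nabla f(X)+\Lambda=XS'+ZS+\Gamma-\ell\hat V .
$$

Since $\|S\|\le dM$, the bounds (5) give

$$
\|S'-S\|\le\|\nabla f(X)\|+\|ZS\|+\|\Lambda-\nabla h(X)\|\le\rho+dMs+\sqrt{L\ell}\,s\le2\ell .
$$

Write $\hat X=X+Z+E$ with $\|E\|\le s^2/2$. Subtracting the normal vector $\hat XS'$ cancels the large term $ZS$:

$$
\nabla f(X)+\Lambda-\hat XS'=Z(S-S')-ES'+\Gamma-\ell\hat V .
$$

Here $\|Z(S-S')\|\le2\ell s$ and $\|ES'\|\le\frac12s^2(dM+2\ell)\le\ell s$, so the right side has norm at most $5\ell s$. Moreover, $\operatorname{proj}_{\hat X}(\hat XS')=0$ and $\|\nabla f(\hat X)-\nabla f(X)\|\le\rho s\le\ell s$. The projected residual is therefore at most $6\ell s\le\epsilon$.

Finally, proximal operators are nonexpansive, so

$$
\|\hat X-Y_i\|\le\|\hat X-X\|+\|X-\operatorname{prox}_{\sigma,g_i}(X)\|+\|\hat V\|\le2s+\delta/2\le\delta .\qquad∎
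$$

**Theorem 5.** Under Assumption 1 and Condition 1, Algorithm 1 stops after

$$
K\le1+2^{14}\,\ell\Delta/\epsilon^2
$$

outer iterations, and all agents hold the same $(\epsilon,\delta)$-stationary point $\hat X\in\mathcal S_{n,p}$. Each agent uses $K$ gradients and $O(K\sqrt\chi+\chi)$ proximal calls, and there are $O(D(K\sqrt\chi+\chi))$ rounds, with absolute constants. If every agent knows all the $g_i$, then $2DK$ rounds suffice.

In particular, for fixed $d,\rho,\Delta$ and $\delta\le\epsilon$, uniformly in $n$, $p$ and $L_g\in(0,\infty]$,

$$
K=O\Big(\frac1{\epsilon\delta}\Big),\qquad K\sqrt\chi+\chi=O\left(\frac1{\epsilon\delta}\Big(1+\min\Big\{\sqrt{\frac{L_g}{\epsilon}},\ \frac1{\sqrt{\epsilon\delta}}\Big\}\Big)\right). \tag{8}
$$

For $\delta=\epsilon$, these bounds are $O(\epsilon^{-2})$ and $O\big(\epsilon^{-2}+\min\{\sqrt{L_g}\,\epsilon^{-5/2},\epsilon^{-3}\}\big)$.

*Proof.* By Lemma 1 and Proposition 3, every iterate is admissible. The values of $\Phi_\sigma$ therefore stay in an interval of length $\Delta$, and each move lowers them by at least $\epsilon^2/(2^{14}\ell)$. This bounds $K$, and Proposition 4 gives stationarity.

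An outer iteration evaluates $\nabla f$ once and $\nabla h$ at most $\lceil16\sqrt\chi\,\rceil+2$ times. Step 4 adds $\lceil16\chi\rceil+1$ proximal calls. Each evaluation needs one network sum, except that $\nabla h$ is computed locally when the $g_i$ are public.

For $\delta\le\epsilon$ we have $\epsilon/\delta\le\ell\le(2+\rho+4d\Delta)\epsilon/\delta$. Hence $K=O(1/(\epsilon\delta))$ and $\chi\le1+3dM/\epsilon$. Inserting $M=\min\{L_g,4\Delta/\delta\}$ gives (8). ∎

Without a constraint qualification, Definition 1 is an approximate KKT condition in the sense of [18]. The $\Lambda_i$ may then diverge as $\epsilon\to0$, and limit points need not be stationary. The following standard qualification excludes this, and it holds trivially when all $g_i$ are finite-valued.

**Condition 2.** Let $X\in\mathcal S_{n,p}\cap\bigcap_i\operatorname{dom}g_i$. If each $N_i$ is normal to $\operatorname{dom}g_i$ at $X$ and $\operatorname{proj}_X(\sum_iN_i)=0$, then all $N_i$ vanish.

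**Corollary 6.** Let Assumption 1 hold, and let $\Delta$ satisfy (2) for $\delta=1$. Run Algorithm 1 with $M=4\Delta/\delta$ for $\delta=1,\frac12,\frac14,\dots$ until $\max_i\|\hat X-Y_i\|\le\epsilon$. This returns an $\epsilon$-stationary point after $O(\epsilon^{-3})$ proximal calls and rounds.

Under Condition 2, the cost is $O(\epsilon^{-5/2})$ with an instance-dependent constant, and every cluster point of the outputs as $\epsilon\to0$ is stationary. The search uses $O(\epsilon^{-2}\log(2/\epsilon))$ gradients. A single run with $\delta=c\sqrt\epsilon$, for a small enough instance-dependent $c>0$, gives the same guarantee with $O(\epsilon^{-2})$ gradients.

*Proof.* Theorem 5 applies with $L_g=\infty$. The search stops at the latest when $\delta\le\epsilon$, so every run has $\delta>\epsilon/2$. Such a run has $\ell=O(1)$ and $\chi=O(\delta^{-2})$. It uses $O(\epsilon^{-2})$ gradients and $O(\epsilon^{-2}\delta^{-1})$ proximal calls and rounds. Summing over the runs gives the unconditional bounds.

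Now assume Condition 2. In every run, (5) and (6) give

$$
\sum_ig_i(Y_i)\le h(X+\hat V)\le\phi(\hat V)+\rho s\le h(X)+1\le\Phi(X^{(0)})-\min_{\mathcal S_{n,p}}f+1 .
$$

Each $g_i$ is bounded below on bounded sets, so the values $g_i(Y_i)$ are uniformly bounded.

We claim that there are $B,\delta_0>0$ such that every output with $\max_i\|\hat X-Y_i\|\le\delta_0$ has $\max_i\|\Lambda_i\|\le B$. Otherwise, along some sequence of outputs, $\hat X$ and all $Y_i$ tend to a point $\bar X$, while $t=\max_i\|\Lambda_i\|\to\infty$ and $\Lambda_i/t\to N_i$. The $N_i$ are not all zero, and $\operatorname{proj}_{\bar X}(\sum_iN_i)=0$ by Proposition 4. Lower semi-continuity gives $\bar X\in\operatorname{dom}g_i$. For $Y\in\operatorname{dom}g_i$, dividing $\langle\Lambda_i,Y-Y_i\rangle\le g_i(Y)-g_i(Y_i)$ by $t$ gives $\langle N_i,Y-\bar X\rangle\le0$ in the limit. This contradicts Condition 2.

Consequently, a run with $\delta\le\delta_0$ satisfies

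$$
\|\hat X-Y_i\|\le2s+\sigma\|\Lambda_i\|\le\frac\epsilon8+\frac{\delta^2B}{8\Delta}.
$$

This is at most $\epsilon$ once $\delta\le\min\{\delta_0,\sqrt{\Delta\epsilon/B}\}$, which gives the cost bounds. The claim about cluster points follows from the bound on the $\Lambda_i$ and the closedness of the graphs of the $\partial g_i$. ∎

## V. LOWER BOUND

We now show that (8) is sharp when $L_g=\infty$, already for $p=1$ and $f_i\equiv0$. The construction borrows three ideas: dividing a chain between distant agents [19], [20], inserting long relays between non-convex links [21], [11], and hiding a chain from proximal oracles by a random rotation [22]. Here the non-convexity comes from the sphere alone.

### A. Hard Problem

Suppose that $\Delta\ge2\epsilon$ and

$$
r:=\min\Big\{\sqrt{\frac{\Delta}{\epsilon\delta}},\ \frac1\delta\Big\}\ge808 . \tag{9}
$$

Let $N\ge4$ be the largest even integer not exceeding $r/202$. Put $m=N^3$, $a=10\delta$ and $\mu=\epsilon/\delta$.

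Divide the coordinates of $y\in\mathbb R^m$ into $N^2$ consecutive blocks of length $N$. Let $\omega_l=1$ at the first and last index of each block, and $\omega_l=N^{-1/2}$ elsewhere. The squared weights of a block sum to at most $3$. With the conventions $y_0=4$ and $y_{m+1}=0$, define *links* $\psi_0,\dots,\psi_m$ by

$$
\psi_l(y)=\begin{cases}-\frac14(y_l+y_{l+1}-1)_+^2+\iota\{|y_l|\le4,\ y_{l+1}\ge-1\},& N\mid l,\\[3pt] \iota\{|y_l/\omega_l-y_{l+1}/\omega_{l+1}|\le1/N\},&\text{otherwise.}\end{cases}
$$

For $l\ge1$, the link $\psi_l$ vanishes on a neighborhood of every $y$ with $|y_l|,|y_{l+1}|\le1/m$.

Label the agents so that agents 1 and 2 are at distance $D$. Let $X^{(0)}=e_1$, and let $U=[u_1,\dots,u_m]$ have orthonormal columns orthogonal to $e_1$. Set

$$
\begin{aligned}
g_1(X)&=\frac\mu2\|X\|^2+\mu a^2\sum_{l\text{ even}}\psi_l(U^\top X/a)+\iota\{\|X\|\le2\},\\
g_2(X)&=\sum_{l\text{ odd}}\psi_l(U^\top X/a)+\iota\{\|X\|\le2\}.
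\end{aligned}
$$

All other $g_i$ and all $f_i$ are zero. Since $N$ is even, the concave terms all belong to $g_1$. They act on disjoint pairs of coordinates and have curvature at least $-1$ in $y$. Hence $g_1$ and $g_2$ are convex, and remain so if links are deleted. Both are closed and finite at $X^{(0)}$.

**Lemma 7.** This instance satisfies (2). Every $(\epsilon,\delta)$-stationary point $X$ has $\|X\|\le2$ and $\langle u_m,X\rangle>a$.

*Proof.* Let $Y_1\in\operatorname{dom}g_1$ and $Y_2\in\operatorname{dom}g_2$ lie within $\delta$ of a point $X$. Put $y=U^\top Y_1/a$ and $z=U^\top(Y_1-Y_2)/a$, so that $\|z\|\le1/5$.

Inside a block, $y$ satisfies the even links exactly, and it violates an odd link $l$ by at most $\sqrt N(|z_l|+|z_{l+1}|)$. Let $z_{[j]}$ be block $j$ of $z$. Summing from an index $l$ to the end of its block $j$ gives $|y_l|/\omega_l\le5+N\|z_{[j]}\|$. Therefore

$$
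\|y\|\le\sqrt3\,(5N+N\|z\|)\le10N,\qquad \|U^\top X\|\le a\|y\|+\delta\le101N\delta\le\tfrac12 .
$$

The concave terms of the links sum to at least $-\frac12(\|y\|^2+16)\ge-51N^2$. Also $\Phi(X^{(0)})\le\mu/2$. If $\|X\|=1$, then $\|Y_1\|\ge1-\delta$, and the left side of (2) is at most

$$
\mu\delta+51\mu a^2N^2=\epsilon+5100\,\epsilon\delta N^2\le\Delta .
$$

Now let $X$ be $(\epsilon,\delta)$-stationary with witnesses $Y_i$, and suppose that $y_m<4$. Let $j\ge1$ be the first index with $y_{jN}<4$, so that $y_{(j-1)N}=4$. The ball constraints are inactive at $Y_1$ and $Y_2$. Every element of $\partial g_1(Y_1)+\partial g_2(Y_2)$ thus has the form $\mu Y_1+\mu aU\zeta$. Here $\zeta$ is the gradient of the concave terms at $y$, plus normal vectors to the even-link polyhedron at $y$ and to the odd-link polyhedron at $y-z$.

Let $w$ equal $\omega$ on block $j$ and zero elsewhere. Moving along $w$ leaves the links inside the block unchanged, raises its first coordinate, and raises $y_{jN}<4$. So $w$ is a feasible direction for both polyhedra. All concave terms are nonincreasing along $w$, and that of link $(j-1)N$ has slope at most $-\frac12(4-1-1)=-1$. Hence $\langle\zeta,w\rangle\le-1$, and $\|\zeta\|\ge1/\sqrt3$.

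For $p=1$ we have $\operatorname{proj}_X=I-XX^\top$. It follows that

$$
\|\operatorname{proj}_X(U\zeta)\|\ge\|\zeta-U^\top XX^\top U\zeta\|\ge\tfrac34\|\zeta\|\ge\tfrac{\sqrt3}4,
$$

$$
\|\operatorname{proj}_X(Y_1)\|\le\|Y_1-X\|+\big|1-\|X\|^2\big|\,\|X\|\le3\delta .
$$

Every projected residual is then at least $\frac{\sqrt3}{4}\mu a-3\mu\delta>1.3\,\epsilon$, a contradiction. Thus $y_m=4$ and $\langle u_m,X\rangle\ge4a-\delta>a$. The bound $\|X\|\le2$ follows from Definition 1. ∎

### B. Communication Complexity

We allow arbitrary randomized algorithms and messages of unlimited size. Between rounds, an agent may query its proximal operator adaptively, at any points and parameters. Each query returns the proximal point and the value of $g_i$ there. At the end, some agent outputs a point.

**Theorem 8.** Fix a connected network with diameter $D\ge1$ and an integer $Q\ge1$. Suppose that $\Delta\ge2\epsilon$, that (9) holds, and that

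$$
n\ge m+8m^2a^{-2}\ln(16Qm^2).
$$

Consider an algorithm that makes at most $Q$ queries per agent and uses fewer than $D(m-1)=\Omega(Dr^3)$ rounds. There is an instance satisfying Assumption 1 and (2), with $p=1$ and $f_i\equiv0$, on which its output is $(\epsilon,\delta)$-stationary with probability at most $1/4$.

In particular, for $\Delta=1$ and $\delta\le\epsilon\le1/808$, any algorithm succeeding with higher probability needs $\Omega(D(\epsilon\delta)^{-3/2})$ rounds.

*Proof.* Draw $U$ uniformly at random and fix the algorithm's random seed. Let *epoch* $k\ge0$ consist of the local computations made after $t$ rounds, for $kD\le t<(k+1)D$. Consider a modified run in which, during epoch $k$, the oracles omit all links with index greater than $k$.

In this run, everything up to the end of epoch $k$ is a function of $u_1,\dots,u_{k+1}$. Consider agents 1 and 2 during epoch $k$.

- The owner of link $k$ omits only links $l\ge k+2$. These involve none of $u_1,\dots,u_{k+1}$.
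- The other agent retains only links $l\le k-1$. As the two agents are at distance $D$, everything it has learned from the owner dates from earlier epochs. Its responses are thus functions of $u_1,\dots,u_k$. Its omitted links $l\ge k+1$ involve none of these vectors.

The run ends by epoch $m-2$, so its output is a function of $u_1,\dots,u_{m-1}$.

Given $u_1,\dots,u_j$, each later column $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. For a vector $Y$ determined by $u_1,\dots,u_j$ with $\|Y\|\le2$, the standard spherical cap bound gives

$$
\Pr\big(|\langle u_l,Y\rangle|>a/m\big)\le2\exp\Big(-\frac{(n-m)a^2}{8m^2}\Big)\le\frac1{8Qm^2}.
$$

Apply this to each proximal point returned to agent 1 or 2, paired with each column in that agent's omitted links. Apply it also to the output paired with $u_m$, if the output has norm at most $2$. Indexing responses by agent, epoch and query number gives at most $2Qm^2$ pairs. With probability at least $3/4$, all these inner products are therefore at most $a/m$ in absolute value.

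On this event, the omitted links vanish near each returned point. That point is then a local minimizer of the true proximal problem, and by convexity the global one, with the same function value. By induction, the true run coincides with the modified run. Its output has norm greater than $2$ or satisfies $|\langle u_m,X\rangle|\le a/m$. By Lemma 7, it is not $(\epsilon,\delta)$-stationary.

Averaging over the seed and $U$ yields a fixed $U$ with success probability at most $1/4$. Finally, $N\ge r/404$, so $m-1=\Omega(r^3)$. For $\Delta=1$ and $\delta\le\epsilon$, we have $r=(\epsilon\delta)^{-1/2}$. ∎

## VI. CONCLUSIONS

Lipschitz continuity of the regularizers is not needed for decentralized optimization over the Stiefel manifold. For arbitrary closed convex regularizers, CUSP finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ rounds, and under the assumptions of [1] it needs $O(\epsilon^{-5/2})$. On any fixed network with at least two agents, the dimension-independent round complexity for $\delta\le\epsilon$ is $\Theta((\epsilon\delta)^{-3/2})$.

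Unlike THANOS, the method has an inner loop and uses exact sums over a spanning tree. For small $\delta/\epsilon$, the leading terms of the upper and lower bounds differ by a factor $O(\sqrt d)$, and closing this gap remains open.
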